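# Compound Arbitrarily Varying Channels with State Constraints: A Sharp Threshold Below Symmetrizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "communication or compound-state identification" problem of Chaudhuri, Sangwan, Bakshi, Dey and Prabhakaran, deterministic codes attain the random coding capacity under average error unless the channel is trans-symmetrizable. We show that this theorem, unlike its counterpart for ordinary arbitrarily varying channels, does not extend to an adversary with a cost budget. For each $\rho\in(0,1)$ we give a binary-input channel with two compound-states in which trans-symmetrization costs $\rho$ per symbol for every input distribution. The two capacities are nevertheless equal if and only if the budget is at most $\rho^2$. For budgets between $\rho^2$ and $\rho$, the deterministic capacity is positive and we determine it to within $\log_2(1+2\rho)$ bits. We also show that, with a budget and with the number of compound-states part of the input, it is undecidable whether the two capacities are equal.

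## I. Introduction

In an arbitrarily varying channel (AVC) [2], an adversary picks the channel state for each symbol. Under average error, the deterministic capacity is either zero or equal to the random coding capacity [3]. Csiszár and Narayan [4] showed that it is zero exactly when the channel is symmetrizable. They also treated an adversary who pays for its states out of a budget. Symmetrization remains the only obstacle there: if the adversary cannot afford it for any input distribution, the two capacities agree.

Chaudhuri et al. [1] introduced the compound AVC (CAVC), in which an unknown compound-state decides which AVC is in force for the whole block. In their "communication or compound-state identification" problem, the decoder may output either the message or the compound-state. They proved that the two capacities agree unless the channel is *trans-symmetrizable*, in which case the deterministic capacity is zero. Their code relies on a short prefix, which a budgeted adversary could attack at negligible cost. By analogy with [4], one might expect that only the proof needs repair.

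We show that the statement itself fails. For a noisy version of their Example 1, we find the exact budget at which deterministic codes start to lose rate. It is the *square* of the cost of trans-symmetrization. We then show that, for general constrained CAVCs with arbitrarily many compound-states, no decidable condition characterizes equality of the two capacities.

The closest work concerns unconstrained adversaries. Kosut and Kliewer [5] treated authentication, a special case of [1], and Bakshi et al. [6] recently obtained a dichotomy for stochastic authentication codes against a causal adversary. Modak et al. [7] studied error exponents for identifying the compound-state and found that memoryless inputs can be suboptimal. We know of no earlier treatment of the problem of [1] under a state constraint.

Several of our tools are borrowed. Exchanging the roles of two codewords, and hiding training symbols by a permutation, both come from [1]. Our codebooks use Derrida's spin glass [8]. Sourlas [9] used spin glasses for coding in a different way, by transmitting the couplings. Our converse uses Lindeberg's replacement method (see [10]). Samorodnitsky [11] compared the entropy of a function under noise $\rho$ with that of its projections onto a $\rho^2$ fraction of the coordinates, and Kothari, Meka and Raghavendra [12] approximated certain functions of high-entropy sources by mixtures of subcubes. These results are related in spirit, but we do not use them. Forcing an entropy function through a coding problem goes back to Chan and Grant [13], and Li [14] proved network coding undecidable. Our reduction starts from a theorem of Yashfe [15].

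Section II gives the model and Section III the results. Section IV outlines the proofs, which appear in full in Section V.

## II. System Model

*Notation:* Logarithms are to base 2. We write $h(\cdot)$ for binary entropy, $D(\cdot\|\cdot)$ for binary divergence, and $[N]=\{1,\dots,N\}$. The number of nonzero entries of a vector $\mathbf s$ is $|\mathbf s|$, and $\odot$ is the entrywise product. For a channel $V$ and a function $G$ of $n$ outputs, $VG(\mathbf x)=\sum_{\mathbf z}V^n(\mathbf z|\mathbf x)G(\mathbf z)$.

A CAVC has finite alphabets $\mathcal X,\mathcal Y$ and compound-states $\sigma_1,\dots,\sigma_K$. Under $\sigma_k$ it is a memoryless channel $W_k(y|x,s)$ whose AVC-state $s$ lies in a finite set $\mathcal S_k$. Each AVC-state has a cost $\ell(s)\ge0$, and each $\mathcal S_k$ contains a state of cost zero. A sequence $\mathbf s\in\mathcal S_k^n$ is *admissible* for the budget $\Lambda$ if $\sum_i\ell(s_i)\le n\Lambda$. The model of [1] has $K=2$ and no constraint.

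A deterministic code consists of $f:[M]\to\mathcal X^n$ and $\phi:\mathcal Y^n\to[M]\cup\{\sigma_1,\dots,\sigma_K\}$. Its error probability is
$$\max_k\ \max_{\text{admissible }\mathbf s\in\mathcal S_k^n}\ \frac1M\sum_{m=1}^M W_k^n\big(\{\mathbf y:\phi(\mathbf y)\notin\{m,\sigma_k\}\}\,\big|\,f(m),\mathbf s\big).$$
A rate $R$ is achievable if there are codes with $M\ge2^{nR}$ and vanishing error. The supremum of these rates is $C^{\mathsf d}(\Lambda)$. For $C^{\mathsf r}(\Lambda)$, the pair $(f,\phi)$ may be random and the error is averaged over it before maximizing.

For $K=2$, channels $U_1:\mathcal X\to\mathcal S_1$ and $U_2:\mathcal X\to\mathcal S_2$ *trans-symmetrize* the CAVC if
$$\sum_sU_1(s|x')W_1(y|x,s)=\sum_sU_2(s|x)W_2(y|x',s)\qquad\text{for all }x,x',y.\tag{1}$$
In analogy with [4], the cost of trans-symmetrizing an input distribution $P$ is
$$\Lambda_0(P)=\min_{U_1,U_2\text{ satisfying (1)}}\ \max_{k}\ \sum_{x,s}P(x)U_k(s|x)\ell(s).$$

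**Swap pairs.** Let $V:\mathcal X\to\mathcal Z$ and $F:\mathcal T\to\mathcal Z$ be channels, where $\mathcal T$ contains a state of cost zero. Compound-states $\sigma_k\ne\sigma_l$ form a *swap pair* $(V,F)$ if $\mathcal T\subseteq\mathcal S_k\cap\mathcal S_l$ and, for $s\in\mathcal T$,
$$W_k(z,z'|x,s)=V(z|x)F(z'|s),\qquad W_l(z,z'|x,s)=F(z|s)V(z'|x).$$
We call the half of the output produced by $V$ *genuine* and the other half *forged*. Example 1 of [1] is the case where $V$ and $F$ are noiseless.

## III. Main Results

### A. A sharp threshold with two compound-states

**Example 1.** Fix $\rho\in(0,1)$. Let $\mathcal X=\mathcal Z=\{\pm1\}$, $\mathcal T=\{0,\pm1\}$ and $\ell(s)=|s|$. Let $\sigma_1,\sigma_2$ form the swap pair
$$V(z|x)=\frac{1+\rho xz}2,\qquad F(z|s)=\frac{1+sz}2.$$
Both compound-states also have an *idle* AVC-state of cost zero, under which the output is the single symbol $x$. Thus $\mathcal Y=\{\pm1\}\cup\{\pm1\}^2$.

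At a non-idle position, the receiver sees a noisy copy of the input and a forged bit, in an order set by the compound-state. The forged bit is a fair coin unless the adversary pays to fix it.

**Theorem 1.** *In Example 1, $C^{\mathsf r}(\Lambda)=1$ for all $\Lambda\ge0$, and $\Lambda_0(P)=\rho$ for all $P$. The function $C^{\mathsf d}$ is concave on $[0,\rho)$, and the following hold.*

*(i) If $\Lambda\le\rho^2$, then $C^{\mathsf d}(\Lambda)=1$.*

*(ii) If $\rho^2<\Lambda<\rho$, then*
$$h\Big(\frac{1+\Lambda/\rho}2\Big)\le C^{\mathsf d}(\Lambda)\le\min\Big\{1-D(\Lambda\|\rho^2),\ \ h\Big(\frac{1+\Lambda/\rho}2\Big)+\log(1+2\rho)\Big\}.\tag{2}$$

*(iii) If $\Lambda\ge\rho$, then $C^{\mathsf d}(\Lambda)=0$.*

**Table I.** The three regimes of Example 1.

| Budget | Trans-symmetrization affordable? | $C^{\mathsf r}$ | $C^{\mathsf d}$ |
|---|---|---|---|
| $\Lambda\le\rho^2$ | No | 1 | 1 |
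| $\rho^2<\Lambda<\rho$ | No | 1 | Strictly between 0 and 1 |
| $\Lambda\ge\rho$ | Yes | 1 | 0 |

**Corollary 1.** *For every $\gamma>0$ there is a CAVC with two compound-states and a budget $\Lambda<\gamma\min_P\Lambda_0(P)$ for which $C^{\mathsf d}(\Lambda)<C^{\mathsf r}(\Lambda)$. There is also one with $\Lambda<\min_P\Lambda_0(P)$ and $0<C^{\mathsf d}(\Lambda)<\gamma\,C^{\mathsf r}(\Lambda)$.*

For both claims take $\rho$ small, with $\Lambda=2\rho^2$ for the first and $\Lambda/\rho$ near 1 for the second. So the criterion of [4] cannot be recovered by conceding a constant factor in the budget, or one in the rate.

**Remark 1.** Part (i) needs structured codebooks. If codewords are drawn uniformly at a rate above the capacity of $V$, the genuine half is nearly uniform in total variation [18]. The sequence $\mathbf s=\mathbf 0$ then imitates it at no cost.

### B. Undecidability with many compound-states

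**Theorem 2.** *No algorithm decides whether $C^{\mathsf d}(1)=C^{\mathsf r}(1)$ for a given CAVC with finitely many compound-states, rational transition probabilities, and costs in $\{0,1,2\}$. This remains true when $C^{\mathsf r}(1)$ is an integer supplied with the input.*

**Remark 2.** The number of compound-states alone does not cause this. Without a constraint, any trans-symmetrizable pair of compound-states gives $C^{\mathsf d}=0$. If there is no such pair, send the same message using the code of [1] for each pair in turn. Call $(m,\sigma_k)$ a candidate if every decoder whose pair contains $\sigma_k$ outputs $m$ or $\sigma_k$. The truth is a candidate with high probability, and candidates with different compound-states have the same message. Hence all candidates share a message or all share a compound-state, so $C^{\mathsf d}>0$. The prefix argument of [1] then gives $C^{\mathsf d}=C^{\mathsf r}$. Thus, without a constraint, linear programming decides whether $C^{\mathsf d}=C^{\mathsf r}>0$.

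We do not determine the exact capacity in regime (ii). In Theorem 2, both $K$ and the alphabets grow with the instance, and we do not know whether it holds for fixed $K$.

## IV. Proof Sketches

### A. Proof sketch for Theorem 1

A reliable code yields a test that noisy codewords pass and every affordable forgery fails. Conversely, any set of words with such a test can be made into a code. We therefore study how large these sets can be.

The mean vector of the genuine half has squared norm $\rho^2n$, and that of the forged half has squared norm at most $\Lambda n$. A random form of degree $d$ is at most $3\Lambda^{d/2}n$ on all forgeries. It is at least $\beta\rho^dn$ on the means of a set of words of rate $1-O(\beta^2)$. If $\Lambda<\rho^2$, a large $d$ separates the two, however small $\beta$ is.

For the converse, we replace input symbols by AVC-states one at a time inside an exponential sum. The inequality $\cosh\rho t\le1-\rho^2+\rho^2\cosh t$ shows that a $\rho^2$ fraction of nonzero states suffices for this replacement.

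### B. Proof sketch for Theorem 2

The input has components $X_1,\dots,X_N$. For each $j\notin A\subseteq[N]$, one swap pair shows $X_A$ and a partly erased $X_j$. At rates near $C^{\mathsf r}$, a code survives this pair only if the conditional entropy rate of $X_j$ given $X_A$ is at most about the capacity of the erasure channel. Another pair forces the joint entropy to be large. Together these constraints fix the whole entropy function of the codeword.

## V. Complete Proofs

### A. Two lemmas on swap pairs

**Lemma 1.** *Suppose a CAVC contains a swap pair $(V,F)$. Given a deterministic code with $M$ messages and error $\epsilon$, put $\delta=(2\epsilon+1/M)^{1/4}$. There is a test $G:\mathcal Z^n\to[0,1]$ such that $FG(\mathbf s)\le\delta$ for all admissible $\mathbf s\in\mathcal T^n$, and $VG(f(m))\ge1-\delta$ for all but a $\delta$ fraction of the messages.*

*Proof.* We may assume $\delta\le1$. Let $P(m,\mathbf z)=V^n(\mathbf z|f(m))/M$, and let $Q$ be any mixture of the laws $F^n(\cdot|\mathbf s)$ over admissible $\mathbf s$. Put
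$$\lambda(m,\mathbf z)=P(m|\mathbf z)\min\{P(\mathbf z),Q(\mathbf z)\},$$
and let $c$ be the total mass of $\lambda$. Then $\lambda(m,\mathbf z)\le P(m,\mathbf z)$ and $\sum_m\lambda(m,\mathbf z)\le Q(\mathbf z)$.

Consider the measure $\lambda(m,\mathbf z)\lambda(m',\mathbf z')$. The event $\phi(\mathbf z,\mathbf z')\notin\{m,\sigma_k\}$ has mass at most $\epsilon$, by the error bound under $\sigma_k$. Likewise $\phi(\mathbf z,\mathbf z')\notin\{m',\sigma_l\}$ has mass at most $\epsilon$. The event $m=m'$ has mass at most $1/M$. These three events cover the space, so $c^2\le\delta^4$.

Thus, for every $Q$,
$$\max_{G:\mathcal Z^n\to[0,1]}(\mathbb E_PG-\mathbb E_QG)=1-c\ge1-\delta^2.$$
By the minimax theorem, a single $G$ satisfies $\mathbb E_PG-FG(\mathbf s)\ge1-\delta^2$ for all admissible $\mathbf s$. Hence $FG(\mathbf s)\le\delta^2$ and $\mathbb E_PG\ge1-\delta^2$. Markov's inequality finishes the proof. ∎

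For weights $w:\mathcal T\to[0,\infty)$ and $\mathcal B\subseteq\mathcal T^n$, write $w(\mathcal B)=\sum_{\mathbf s\in\mathcal B}\prod_iw(s_i)$.

**Lemma 2.** *Suppose that*
$$\sum_{x\in\mathcal X}e^{Vg(x)}\le\sum_{s\in\mathcal T}w(s)e^{Fg(s)}\qquad\text{for all }g:\mathcal Z\to\mathbb R.\tag{3}$$
*There is $\delta_0>0$, depending only on $w$, such that for all $0<\delta\le\delta_0$, all $n$ and all $G:\mathcal Z^n\to[0,1]$,*
$$\big|\{\mathbf x:VG(\mathbf x)\ge1-\delta\}\big|\le1+e^{n\sqrt\delta}\,w\big(\{\mathbf s:FG(\mathbf s)>\delta\}\big).$$

*Proof.* Put $\kappa=n/\sqrt\delta$, and for $0\le i\le n$ define
$$\Phi_i=\sum_{s_1,\dots,s_i}\ \sum_{x_{i+1},\dots,x_n}w(s_1)\cdots w(s_i)\exp\big(\kappa\,\mathbb E\,G(\mathbf Z)\big).$$
Here the $Z_j$ are independent, with law $F(\cdot|s_j)$ for $j\le i$ and $V(\cdot|x_j)$ for $j>i$. Fix the summation variables at all positions other than $i$, and apply (3) to $g(z)=\kappa\,\mathbb E\,G(Z_1,\dots,Z_{i-1},z,Z_{i+1},\dots,Z_n)$. Summing gives $\Phi_{i-1}\le\Phi_i$.

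If $L$ is the cardinality to be bounded, then
$$Le^{\kappa(1-\delta)}\le\Phi_0\le\Phi_n\le e^{\kappa\delta}w(\mathcal T)^n+e^\kappa w(\{FG>\delta\}).$$
The claim follows once $(1-2\delta)/\sqrt\delta\ge\ln w(\mathcal T)$. ∎

### B. Random coding capacity and symmetrization cost in Example 1

If all states are idle, the output is the codeword under both compound-states. Any decoder output other than $m$ is then an error under at least one of them. A code with error $\epsilon$ must therefore output $m$ with probability at least $1-2\epsilon$. This gives $C^{\mathsf r}\le1$.

By [1, Theorem 3(i)], the unconstrained random coding capacity is $\max_P\min_WI(X;Y)$, where $W$ ranges over the intersection of the convex hulls of the two channel families. Given a two-symbol output, its left symbol depends on $x$ under $\sigma_1$ but not under $\sigma_2$. So the intersection contains only the idle channel, and the unconstrained capacity is 1. A constraint on the adversary cannot lower it.

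In (1), taking $x\ne x'$ and $y\in\{x,x'\}$ shows that neither $U_k$ uses the idle state. Comparing the means of each half then gives $\sum_sU_k(s|x)s=\rho x$. The cost is therefore at least $\rho$ for each $x$. It equals $\rho$ for the solution
$$s=x\text{ with probability }\rho,\qquad s=0\text{ otherwise}.\tag{4}$$
Hence $\Lambda_0(P)=\rho$.

### C. Converse proofs for Theorem 1

For $G:\{\pm1\}^n\to[0,1]$ and $\mathbf v\in[-1,1]^n$, let $\bar G(\mathbf v)$ be the expectation of $G$ on independent signs with mean vector $\mathbf v$. This function is multilinear, and $VG(\mathbf x)=\bar G(\rho\mathbf x)$ and $FG(\mathbf s)=\bar G(\mathbf s)$.

Call $\mathcal U\subseteq\{\pm1\}^n$ *$(\Lambda,\delta)$-unforgeable* if some such $G$ satisfies
$$\bar G(\rho\mathbf u)\ge1-\delta\quad(\mathbf u\in\mathcal U),\qquad\bar G(\mathbf s)\le\delta\quad(\mathbf s\in\{0,\pm1\}^n,\ |\mathbf s|\le\Lambda n).$$
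For $R>0$, call $(\Lambda,R)$ *feasible* if for all large $n$ there is a $(\Lambda,\delta_n)$-unforgeable set of size at least $2^{nR-o(n)}$, where $0<\delta_n\to0$.

If $R>0$ is achievable at budget $\Lambda$, then $(\Lambda,R)$ is feasible. Indeed, the all-idle sequence shows that at least $(1-2\epsilon)M$ messages satisfy $\phi(f(m))=m$, and these have distinct codewords. By Lemma 1, at least $(1-2\epsilon-\delta)M$ of those codewords form an unforgeable set. So the next lemma proves (iii) and the upper bound in (ii).

**Lemma 3.** *If $(\Lambda,R)$ is feasible, then $\Lambda<\rho$. If also $\Lambda>\rho^2$, then $R$ is at most the right side of (2).*

*Proof.* Take $\mathbf u\in\mathcal U$ and generate $\mathbf s$ from it by (4), so that $\mathbb E\,\bar G(\mathbf s)=\bar G(\rho\mathbf u)$. If $\Lambda\ge\rho$, the central limit theorem shows that $\mathbf s$ is admissible with probability at least $1/2-o(1)$. Then $1-\delta_n\le\delta_n+1/2+o(1)$, which is impossible.

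Now let $\rho^2<\Lambda<\rho$. Take $w(0)=w_0$ and $w(\pm1)=w_1$. Every $g$ has the form $g(z)=g_0+tz$, so (3) reads
$$2\cosh\rho t\le w_0+2w_1\cosh t\qquad(t\in\mathbb R).\tag{5}$$
Whenever (5) holds, Lemma 2 gives
$$|\mathcal U|\le1+2^{o(n)}\sum_{j>\Lambda n}\binom nj w_0^{n-j}(2w_1)^j.\tag{6}$$

First take $w_0=2(1-\rho^2)$ and $w_1=\rho^2$. Comparing power series proves (5). The sum in (6) is
$$2^n\Pr[\mathrm{Bin}(n,\rho^2)>\Lambda n]\le2^{n(1-D(\Lambda\|\rho^2))}.$$

Next define $\theta>0$ by $\tanh\theta=\Lambda/\rho$, and take $w_0=2\cosh\theta$ and $w_1=\rho w_0e^{-\theta/\rho}$. Put $\tau=|t|-\theta/\rho$. Since $e^{-v}\cosh v$ decreases in $v$ and $e^{\rho\tau}\le1-\rho+\rho e^\tau$,
$$\cosh\rho t\le\cosh\theta\cdot\max\{1,e^{\rho\tau}\}\le\cosh\theta\,(1+\rho e^\tau)\le\cosh\theta\,(1+2\rho e^{-\theta/\rho}\cosh t).$$
This is (5). The sum in (6) is now at most
$$\big[2\cosh\theta\cdot e^{-\theta\Lambda/\rho}(1+2\rho)\big]^n.$$
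Finally, $\log(2\cosh\theta\cdot e^{-\theta\tanh\theta})=h((1+\tanh\theta)/2)$. ∎

### D. Achievability proofs for Theorem 1

**Lemma 4.** *If $\Lambda<\rho^2$ and $0<R<1$, then $(\Lambda,R)$ is feasible.*

*Proof.* Fix $\beta\in(0,1)$ with $1-\beta^2\log e\ge R$. Then fix an integer $d\geq 1$ with $9\Lambda^{d/2}\le\beta\rho^d$. With independent standard Gaussians $g_E$, let
$$\mathsf H(\mathbf v)=\sqrt{n\Big/\binom nd}\ \sum_{E\subseteq[n],\,|E|=d}g_E\prod_{i\in E}v_i.$$
Let $\mathbf s$ be admissible and let $\mathbf z,\mathbf z'\in\{\pm1\}^n$. The centered Gaussians $\mathsf H(\mathbf s)$, $\partial_i\mathsf H(\mathbf z)$ and $\langle\mathbf z',\nabla\mathsf H(\mathbf z)\rangle$ have variances at most $n\Lambda^d$, $d$ and $d^2n$, respectively. There are at most $3\cdot4^n$ of them. Each exceeds $3\sqrt n$ standard deviations in absolute value with probability at most $2e^{-9n/2}$. So for large $n$, outside an event of probability at most $e^{-3n}$,
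$$\mathsf H(\mathbf s)\le3\Lambda^{d/2}n,\qquad\|\nabla\mathsf H(\mathbf z)\|_\infty\le3\sqrt{dn},\qquad\|\nabla\mathsf H(\mathbf z)\|_1\le3dn\tag{7}$$
for all admissible $\mathbf s$ and all $\mathbf z$.

Let $\mathcal U=\{\mathbf u\in\{\pm1\}^n:\mathsf H(\mathbf u)\ge\beta n\}$. Each $\mathsf H(\mathbf u)$ has variance $n$, so $\mathbb E|\mathcal U|=2^ne^{-\beta^2n/2-o(n)}$. Realizations violating (7) contribute at most $2^ne^{-3n}$ to this expectation. We can therefore fix a realization satisfying (7) with $|\mathcal U|\ge2^ne^{-\beta^2n}\ge2^{nR}$.

Let $\mathbf Z$ consist of independent signs with mean vector $\mathbf v$. Then $\mathbb E\,\mathsf H(\mathbf Z)=\mathsf H(\mathbf v)$. By the Efron–Stein inequality and (7),
$$\operatorname{Var}\mathsf H(\mathbf Z)\le\max_{\mathbf z}\|\nabla\mathsf H(\mathbf z)\|_2^2\le9(dn)^{3/2}.$$
For $\mathbf v=\rho\mathbf u$ with $\mathbf u\in\mathcal U$, the mean is at least $\beta\rho^dn$. For admissible $\mathbf v=\mathbf s$, it is at most $\beta\rho^dn/3$. By Chebyshev's inequality, the test $G(\mathbf z)=\mathbb 1\{\mathsf H(\mathbf z)\ge\frac23\beta\rho^dn\}$ works with $\delta_n=O(n^{-1/2})$. ∎

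A code must also withstand an adversary who mixes idle and non-idle positions. We handle this with training symbols whose locations and values depend on part of the message.

**Lemma 5.** *If $(\Lambda',R)$ is feasible and $\Lambda<\Lambda'$, then $C^{\mathsf d}(\Lambda)\ge R$.*

*Proof.* Fix $\alpha\in(0,1/4)$ with $\Lambda+\alpha<(1-\alpha)\Lambda'$. Put $n_1=\lceil\alpha n\rceil$, $n_0=n-n_1$ and $\eta=\rho\alpha^2/4$. Take a $(\Lambda',\delta)$-unforgeable set of length $n_0$, with test $G$ and $\delta\to0$. Greedy selection gives a subset $\mathcal U$ with minimum distance greater than $\alpha n$ and
$$|\mathcal U|\ge2^{n_0R-nh(\alpha)-o(n)}.$$
Let $J\to\infty$ slowly enough that $J\delta\to0$ and $J^8/n\to0$.

*Encoder.* Let $\pi_1,\dots,\pi_J$ be signed permutations of the $n$ coordinates, chosen below. The message $(\mathbf u,j)\in\mathcal U\times[J]$ is sent as $\mathbf x(\mathbf u,j)=\pi_j(\mathbf u,\mathbf 1)$. Its training vector is $\mathbf a_j=\pi_j(\mathbf 0,\mathbf 1)$, which has $n_1$ nonzero entries.

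*Choice of permutations.* For fixed $\mathbf u$, consider the three families of vectors
$$\{\mathbf a_j\}_j,\qquad\{\mathbf b_j=\mathbf a_j\odot\mathbf a_j-\tfrac{n_1}n\mathbf 1\}_j,\qquad\{\mathbf c_{jl}=\mathbf x(\mathbf u,j)\odot\mathbf a_l\}_{j\ne l}.$$
Draw the $\pi_j$ independently and uniformly. The inner product of two different members of one family then has second moment at most $n$, except for the pairs $\mathbf c_{jl},\mathbf c_{lj}$. In the second family, this inner product is a centered hypergeometric variable. In the other two, some index occurs exactly once. Conditioning on everything except the signs of that permutation leaves a sum of independent signs with coefficients in $[-1,1]$.

By Chebyshev's inequality and averaging over $\mathbf u$, we can fix the permutations so that, for all but a $3J^8/n$ fraction of $\mathcal U$, all these inner products have absolute value at most $n/J^2$. For such $\mathbf u$, the Gram matrix of each family has absolute row sums at most $3n$. Hence for any $\mathbf t\in[-1,1]^n$, the sum of $\langle\mathbf t,\mathbf v\rangle^2$ over the members $\mathbf v$ of a family is at most $3n^2$.

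Fix an admissible state sequence. Let $I$ be its set of idle positions, and write it as a vector $\mathbf s$ with zeros on $I$. For each $\mathbf u$ as above, all but at most $9/\eta^2$ values of $j$ satisfy
$$|\langle\mathbf s,\mathbf a_j\rangle|\le\eta n,\qquad|\langle\mathbf 1_I,\mathbf b_j\rangle|\le\eta n,\qquad|\langle\mathbf 1_I,\mathbf c_{jl}\rangle|\le\eta n\quad(l\ne j).\tag{8}$$
So (8) holds for all but an $o(1)$ fraction of messages, uniformly in the state sequence. We assume it from now on.

*Decoder.* The decoder sees $I$, the inputs $x_i$ for $i\in I$, and the left outputs $z_i$ for $i\notin I$.

**Case (A): $|I|\le\alpha n$.** Set $v_i=\rho x_i$ on $I$ and $v_i=z_i$ elsewhere. Let $T_l$ be the value of $\bar G$ on the first $n_0$ coordinates of $\pi_l^{-1}\mathbf v$. Output $\sigma_1$ if some $T_l>1/2$, and $\sigma_2$ otherwise.

Given the message, the coordinates of $\mathbf v$ are independent. Under $\sigma_1$ we have $\mathbb E\mathbf v=\rho\mathbf x$, so $\mathbb ET_j=\bar G(\rho\mathbf u)\ge1-\delta$. The error is at most $2\delta$.

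Under $\sigma_2$, the vector $\mathbb E\mathbf v$ has at most $(\Lambda+\alpha)n\le\Lambda'n_0$ nonzero entries. By multilinearity, each $\mathbb ET_l$ is an average of values of $\bar G$ at vectors in $\{0,\pm1\}^{n_0}$ with at most that many nonzero entries. Thus $\mathbb ET_l\le\delta$, and the error is at most $2J\delta$.

**Case (B): $|I|>\alpha n$.** Find the $l$ maximizing $\sum_{i\in I}a_{l,i}x_i$. By (8), this sum is at least $(\alpha^2-\eta)n>\eta n$ for $l=j$, and at most $\eta n$ otherwise. So the decoder learns $j$.

If $n-|I|\le\alpha n$, the minimum distance of $\mathcal U$ determines $\mathbf u$, and the decoder outputs the message.

Otherwise, by (8), at least $\frac34\alpha^2n$ training positions lie outside $I$. The statistic $\sum_{i\notin I}a_{j,i}z_i$ has variance at most $n$. Its mean is at least $3\eta n$ under $\sigma_1$ and at most $\eta n$ under $\sigma_2$. Comparing it with $2\eta n$ identifies the compound-state with error $O(1/n)$.

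This proves $C^{\mathsf d}(\Lambda)\ge(1-\alpha)R-h(\alpha)$. Let $\alpha\to0$. ∎

*Completion of the proof of Theorem 1.* Lemmas 4 and 5 give $C^{\mathsf d}(\Lambda)=1$ for $\Lambda<\rho^2$.

For any $\Lambda<\rho$, choose $\mu<1$ and $\Lambda'$ with $\Lambda<\Lambda'<\rho\mu$. The set $\{\mathbf u:\sum_iu_i\ge\mu n\}$ has size $2^{nh((1+\mu)/2)-o(n)}$. It is $(\Lambda',o(1))$-unforgeable, using the test $\sum_iz_i\ge(\rho\mu+\Lambda')n/2$. Apply Lemma 5 and let $\mu\downarrow\Lambda/\rho$. This gives the lower bound in (2), and positivity on $[0,\rho)$.

For concavity, let $\Lambda_1<\Lambda<\Lambda_2<\rho$, and let $R_i>0$ be achievable at $\Lambda_i$. Choose $\theta\in(0,1)$ and $\Lambda'$ with $\Lambda<\Lambda'<\theta\Lambda_1+(1-\theta)\Lambda_2$. Take the product of the corresponding unforgeable sets of lengths $\lfloor\theta n\rfloor$ and $n-\lfloor\theta n\rfloor$, with the product of their tests. For large $n$, a vector with at most $\Lambda'n$ nonzero entries is within budget $\Lambda_i$ on segment $i$ for at least one $i$. So $(\Lambda',\theta R_1+(1-\theta)R_2)$ is feasible. Apply Lemma 5, then let $\theta\uparrow(\Lambda_2-\Lambda)/(\Lambda_2-\Lambda_1)$ and $R_i\uparrow C^{\mathsf d}(\Lambda_i)$. This proves concavity.

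A concave function is continuous in the interior of its domain, so $C^{\mathsf d}(\rho^2)=1$. ∎

### E. Proof of Theorem 2

A function $\psi$ on subsets of $[N]$ is *almost entropic* if it is a limit of functions $A\mapsto H(U_A)$, for finite-valued random variables $U_1,\dots,U_N$. We use three known facts.

1. The almost entropic functions form a closed convex cone [17].
2. Given $N$ and an integer-valued $\psi$, it is undecidable whether $\psi$ is almost entropic [15, Theorem 1].
3. A polymatroid $\psi$ (a monotone submodular function with $\psi(\emptyset)=0$) is almost entropic if and only if its tight part
$$A\mapsto\psi(A)-\sum_{j\in A}\big[\psi([N])-\psi([N]\setminus\{j\})\big]$$
is almost entropic [16, Theorem 1 and Corollary 2].

The polymatroid axioms are necessary and decidable, so we may assume them. Adding $|A|$ to $\psi(A)$ leaves the tight part unchanged. We may therefore also assume that
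$$c_{j,A}:=\psi(A\cup\{j\})-\psi(A)\ge1\qquad(j\notin A).$$

**The channel.** Let $r=\psi([N])$, $\mathcal Q=\{0,1\}^{2r}$ and $q=|\mathcal Q|$. An input is $(b,x_1,\dots,x_N)\in\{0,1\}\times\mathcal Q^N$. A position with $b=1$ is *flagged*. The compound-states come in pairs, and different pairs have disjoint output alphabets.

Both members of the first pair are the same channel, with a single AVC-state of cost zero. It outputs the first $r$ bits of $x_1\oplus\dots\oplus x_N$ if $b=0$, and $r$ uniform bits if $b=1$.

For each $j\notin A$ there is a swap pair, defined as follows. Put $c=c_{j,A}$ and $p=c/(2r)\in(0,1/2]$, so that $q^p=2^c$.

- Let $V'$ be the erasure channel on $\mathcal Q$ that outputs its input with probability $p$, and $\bot$ otherwise. The genuine half is $(b,x_A,z)$ with $z\sim V'(\cdot|x_j)$.
- Let $\mathcal T'$ consist of $\bot$, the elements of $\mathcal Q$, and the two-element subsets of $\mathcal Q$, which we call *doubletons*. The channel $F'$ outputs a uniform element of a doubleton and copies any other input.
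- An AVC-state is a triple $(b',x'_A,\tau)\in\{0,1\}\times\mathcal Q^A\times\mathcal T'$. It produces the forged half $(b',x_A',z)$ with $z\sim F'(\cdot|\tau)$, and it costs $1+b'-\mathbb 1\{\tau\text{ is a doubleton}\}$.

At budget 1, a state sequence for a swap pair is admissible exactly when it has at least as many doubletons as flags.

**Lemma 6.** $C^{\mathsf r}(1)=r$.

*Proof.* Under the first pair, the message must be decoded with probability at least $1-2\epsilon$, so $C^{\mathsf r}\le r$. For achievability, use no flags and fill $\lceil\sqrt n\rceil$ positions with secret uniform symbols. Each remaining position carries $r$ message bits in the sum. In a swap pair, the genuine half shows at least $p\sqrt n/2$ of the secret values of $x_j$, all correctly, with probability tending to 1. The forged half does so with probability at most $q^{-p\sqrt n/2}$. This identifies the compound-state. ∎

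**Lemma 7.** *If $\psi$ is almost entropic, then $C^{\mathsf d}(1)=r$.*

*Proof.* Fix $\gamma\in(0,1/4)$. Choose $U_1,\dots,U_N$ with a rational joint distribution and all joint entropies within $\gamma/2$ of $\psi$. Let $\Omega$ be their joint type class, at the largest length not exceeding $(1-2\gamma)n$ for which it is nonempty. Its elements $\omega=(\omega_1,\dots,\omega_N)$ are the messages. Standard type counting gives
$$2^{n(1-2\gamma)(r-\gamma)-o(n)}\le|\Omega|\le2^{(1-\gamma)rn}.$$
For each $\omega_A$, at most $2^{(1-2\gamma)(c+\gamma)n}\le2^{(1-\gamma)cn}$ values of $\omega_j$ occur together with it in $\Omega$, where $c=c_{j,A}$. Call these values *compatible* with $\omega_A$.

Flag the first $t=\lceil\sqrt n\rceil$ positions of every codeword. Set $\mathbf x_j=f_j(\omega_j)$, where all values of all the maps $f_j$ are independent and uniform in $\mathcal Q^n$. The following properties hold with probability tending to 1, and we fix maps satisfying them.

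(a) Every $f_j$ is injective. Indeed, $|\Omega|^2q^{-n}\to0$.

(b) All but an $o(1)$ fraction of messages are determined by the unflagged outputs of the first pair. Indeed, two messages collide with probability $2^{-r(n-t)}$, and $|\Omega|2^{-r(n-t)}\to0$.

(c) There is a constant $L$ such that, for every $j\notin A$ and every $\omega_A$, no $L$ compatible values have images under $f_j$ that all agree on a set of $n'=\lceil(1-\gamma/2)pn\rceil-t$ positions. For each $(j,A)$, the failure probability is at most
$$|\Omega|\,2^n\,2^{(1-\gamma)cnL}q^{-(L-1)n'}\le2^{n(r+1+c-L\gamma c/2)+o(n)},$$
which vanishes for large $L$.

Under the first pair, the decoder recovers the message by (b). In a swap pair, say that a half *passes* if it has at least $(1-\gamma/2)pn$ unerased positions and everything it shows agrees with one codeword. The decoder declares the left half genuine if and only if it passes. The genuine half passes with probability tending to 1.

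Consider an admissible state sequence whose forged half can pass. It has $t$ flags and hence at least $t$ doubletons. By (a), it specifies a unique $\omega_A$. Condition on the forged outputs everywhere except at $t$ doubletons, which leaves $2^t$ equally likely outcomes. Different passing outcomes require different compatible values $\omega_j$. The images of these values agree on all the other unerased positions, of which there are at least $n'$. By (c), the forged half passes with probability at most $L2^{-t}\to0$.

Thus $C^{\mathsf d}(1)\ge(1-2\gamma)(r-\gamma)$. Let $\gamma\to0$. ∎

The converse uses the following inequality, proved in the Appendix.

**Lemma 8.** *For every $\eta>0$ there are weights $w$ on $\mathcal T'$ that satisfy (3) for $(V',F')$ and have $w(\mathcal Q\cup\{\bot\})=(1+\eta)q^p$.*

**Lemma 9.** *If $C^{\mathsf d}(1)=r$, then $\psi$ is almost entropic.*

*Proof.* Take a sequence of codes with $n\to\infty$, vanishing error and $\log M\ge nr-o(n)$. Let $(\mathbf B,\mathbf X_1,\dots,\mathbf X_N)$ be the codeword of a uniform message $\mathsf m$, and put $\xi=\mathbb E|\mathbf B|/n$. For the output $\mathbf Y$ of the first pair, Fano's inequality gives
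$$nr-o(n)\le I(\mathsf m;\mathbf Y)=H(\mathbf Y)-H(\mathbf Y|\mathsf m)\le nr(1-\xi).$$
So $\xi\to0$ and $H(\mathbf B)\le nh(\xi)=o(n)$. Since $I(\mathsf m;\mathbf Y)\le H(\mathbf B,\mathbf X_{[N]})$, we get
$$H(\mathbf X_{[N]})\ge nr-o(n).\tag{9}$$

Fix $j\notin A$ and $\eta>0$, and put $c=c_{j,A}$. Lemma 1 gives a test $G$ for this swap pair, with $\delta\to0$. Fix values $(\mathbf b,\mathbf x_A)$ with $|\mathbf b|\le n\sqrt\xi$, and let $G'(\mathbf z)=G(\mathbf b,\mathbf x_A,\mathbf z)$.

If $\boldsymbol\tau\in\mathcal T'^n$ has at least $n\sqrt\xi$ doubletons, then $(\mathbf b,\mathbf x_A,\boldsymbol\tau)$ is admissible, so $F'G'(\boldsymbol\tau)\le\delta$. Under the weights of Lemma 8, the remaining sequences have total weight at most
$$2^{nh(\sqrt\xi)}\,w(\mathcal T')^{n\sqrt\xi}\,\big((1+\eta)2^c\big)^n=\big((1+\eta)2^c\big)^n2^{o(n)}.$$
By Lemma 2, the set $\{\mathbf x_j:V'G'(\mathbf x_j)\ge1-\delta\}$ has size at most $((1+\eta)2^c)^n2^{o(n)}$, uniformly in $(\mathbf b,\mathbf x_A)$.

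Except with probability $\delta+\sqrt\xi$, we have $|\mathbf B|\le n\sqrt\xi$ and $\mathbf X_j$ lies in the set determined by $(\mathbf B,\mathbf X_A)$. Therefore
$$H(\mathbf X_j|\mathbf X_A)\le H(\mathbf B)+H(\mathbf X_j|\mathbf B,\mathbf X_A)\le n\big(c+\log(1+\eta)\big)+o(n).$$
As $\eta$ is arbitrary, $H(\mathbf X_j|\mathbf X_A)\le nc_{j,A}+o(n)$ for all $j\notin A$. The chain rule now gives, for every $A$,
$$H(\mathbf X_A)\le n\psi(A)+o(n),\qquad H(\mathbf X_{[N]}|\mathbf X_A)\le n(r-\psi(A))+o(n).$$
Together with (9), these imply $H(\mathbf X_A)/n\to\psi(A)$. By fact 1, $\psi$ is almost entropic. ∎

The channel is computable from $\psi$. By Lemmas 6, 7 and 9, $C^{\mathsf d}(1)=C^{\mathsf r}(1)$ if and only if $\psi$ is almost entropic. Theorem 2 follows from fact 2. ∎

## Appendix

*Proof of Lemma 8.* Choose $\Delta>0$ with $qe^{-p\Delta}\le\eta$. Set
$$w(\bot)=(1+\eta)(1-p)q^p,\qquad w(x)=(1+\eta)pq^{p-1}\quad(x\in\mathcal Q),$$
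so that these weights sum to $(1+\eta)q^p$. Give every doubleton weight $q^{1/p}e^{\Delta/2}$.

The left side of (3) is $S=\sum_{x\in\mathcal Q}e^{(1-p)g(\bot)+pg(x)}$. For every real $a$, the weighted arithmetic–geometric mean inequality gives
$$e^{(1-p)g(\bot)+pa}\le(1-p)q^pe^{g(\bot)}+pq^{p-1}e^a.\tag{10}$$
Let $g_1\ge g_2$ be the two largest values of $g$ on $\mathcal Q$, counted with multiplicity.

If $g_1-g_2\ge\Delta$, then $S\le(1+\eta)e^{(1-p)g(\bot)+pg_1}$. Now (10) with $a=g_1$ proves (3).

Otherwise, put $a=g_1+(\ln q)/p$. Then $S\le e^{(1-p)g(\bot)+pa}$ and $e^a\le q^{1/p}e^{\Delta/2}e^{(g_1+g_2)/2}$. By (10), $S$ is at most the sum of two terms on the right side of (3): the term for $\bot$, and the term for the doubleton on which $g$ takes the values $g_1,g_2$. ∎
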